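# The Cost of Not Splitting the Sample in Projection-Based Inference for the High-Dimensional Cox Model

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the Wald test obtained when a semi-penalized lasso and the subsequent projection step use the same data. The covariate of interest is Gaussian and independent of the others, so there is no confounding. We derive the limit law of the test statistic without requiring the selected set to be correct or stable. For least squares with known error variance and a consistent lasso, the nominal 5% test has asymptotic size at most 7.96% for every design in general position, and this bound is attained. The Cox model has no such bound. With one weak prognostic covariate and an $\ell_1$-consistent lasso, the limiting variance can approach $3+4\mu_1\mu_3/(3\mu_2^2)$, where $\mu_k$ is the $k$th moment of the follow-up time on the cumulative hazard scale. The size then exceeds 34% and can be arbitrarily close to one, although the lasso estimator before projection gives a valid test with oracle power.

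**Keywords:** Kac–Rice formula; Post-selection inference; Sample splitting; Search degrees of freedom; Semi-penalized lasso

## 1 Introduction

A common way to test one covariate in a survival study is to let the lasso choose the adjustment variables and then refit. Using the data twice is known to be risky, and valid procedures avoid the risk by debiasing (Fang et al., 2017) or cross-fitting (Fan et al., 2026). Zhang, Huang and Sun (2022) leave the coefficient of interest unpenalized, select on half of the sample, and project its score on the selected nuisance scores in the other half. They also simulate the procedure without splitting, which they call TP, and find sizes between 0.060 and 0.085 at level 0.05. The excess is small. We ask whether it has to be: *how wrong can the unsplit test be when the lasso is consistent and there is no confounding?*

Most theory for same-sample refitting gives conditions under which selection has no first-order effect. Belloni et al. (2014) require very sparse models, and Zhao et al. (2021) work with a selected set that is asymptotically nonrandom. Fan et al. (2012) and Wang et al. (2020) describe how spurious variables bias a refit, and remove the bias by splitting. Lee et al. (2016) and Taylor and Tibshirani (2018) replace the Wald test by a conditional one. Schemet and Friedrich-Welz (2026) examine naive Cox refits by simulation. Limit laws with large selected sets are known for the debiased lasso (Bellec and Zhang, 2022; Celentano et al., 2023). That estimator is built from the lasso residual, which is continuous in the data, whereas a refit jumps whenever a variable enters or leaves. To our knowledge, the limit law of the unsplit statistic has not been found when many false selections affect it to first order.

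We obtain three things. First, an exact change of variables shows that the projection step rescales the lasso estimator and adds independent normal noise. The use of optimality conditions as coordinates comes from Zhou (2014) and Tian Harris et al. (2016), and is related to the Kac–Rice argument of Taylor et al. (2016). Our addition is to move the fitted effect of interest into a nuisance covariate, which freezes the selected set. Second, we evaluate the rescaling and the noise in a Gaussian Cox design and show that the variance inflation is unbounded. Third, we prove that the corresponding inflation for least squares is at most $5/4$.

Section 2 defines the procedure and Section 3 states the results. Section 4 evaluates the limits, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Model and method

### 2.1 Model

Subject $i$ has covariates $X_i\in\mathbb R$ and $Z_i$, follow-up time $T_i$, failure indicator $\Delta_i$, and hazard
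$$\lambda_0(s)\exp(\beta_0X_i+\eta_0^{\rm T}Z_i),\qquad i=1,\dots,n. \tag{2.1}$$
Let $X\in\mathbb R^n$ and the matrix $Z$ collect the covariates, and put $y=(T_i,\Delta_i)_{i\le n}$. For a linear predictor $u\in\mathbb R^n$, the negative log-partial likelihood is
$$L(u)=\sum_j\Delta_j\Big\{\log\sum_{i:T_i\ge T_j}e^{u_i}-u_j\Big\}.$$
Let $p_j$ be the probability vector with entries proportional to $e^{u_i}I(T_i\ge T_j)$, and let $\hat\Lambda=\sum_j\Delta_jp_j$. The residual vector and the Hessian are
$$\psi(u)=-\nabla L(u)=\Delta-\hat\Lambda,\qquad H(u)=\operatorname{diag}(\hat\Lambda)-\sum_j\Delta_jp_jp_j^{\rm T}.$$
The form $x^{\rm T}Hx$ is a sum of variances under the $p_j$. Hence, as in Huang et al. (2013),
$$0\preceq H(u)\preceq\operatorname{diag}(\hat\Lambda),\qquad e^{-2\|x\|_\infty}H(u)\preceq H(u+x)\preceq e^{2\|x\|_\infty}H(u). \tag{2.2}$$
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_H^2=x^{\rm T}Hx$.

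### 2.2 Projection without splitting

**Stage 1.** For nonrandom $\lambda>0$ and $w_j\ge0$, compute
$$(\breve\beta,\breve\eta)=\arg\min_{\beta,\eta}\Big\{L(\beta X+Z\eta)+n\lambda\sum_jw_j|\eta_j|\Big\}. \tag{2.3}$$
Let $S$ be the support of $\breve\eta$, and evaluate $\psi$ and $H$ at this fit.

**Stage 2.** Put $\tilde X=X-Z_S(Z_S^{\rm T}HZ_S)^{-1}Z_S^{\rm T}HX$ and $\hat I=\tilde X^{\rm T}H\tilde X$. The TP estimator $\hat\beta$ is the root nearest to $\breve\beta$ of the projected score
$$U(\beta)=-\tilde X^{\rm T}\psi(\beta X+Z\breve\eta).$$
The test of $\beta_0=0$ refers $T^w=\hat I^{1/2}\hat\beta$ to $N(0,1)$.

## 3 Theoretical results

### 3.1 Non-asymptotic representation

Write $Z=Z^\circ+za^{\rm T}$, where $z\in\mathbb R^n$ and $a$ is nonrandom, and hold $(Z^\circ,y)$ fixed. For $z'\in\mathbb R^n$ let $Z'=Z^\circ+z'a^{\rm T}$. The *reduced lasso* at $z'$ is the minimizer $\eta^\dagger$ of $L(Z'\eta)+n\lambda\sum_jw_j|\eta_j|$. It does not involve $X$. Denote its support, linear predictor, residual and Hessian by $S,u,\psi,H$, and put
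$$\alpha=a^{\rm T}\eta^\dagger,\qquad K=Z_S'^{\rm T}HZ_S'.$$

We call $z'$ *regular* if $\psi\ne0$, $\alpha\neq0$, $K\succ0$, and $|(Z'^{\rm T}\psi)_j|<n\lambda w_j$ for $j\notin S$. The solution is then unique. By the implicit function theorem, the regular points form an open set on which it is smooth. At such points define
$$W=H-HZ_S'K^{-1}Z_S'^{\rm T}H,\qquad \delta=K^{-1}Z_S'^{\rm T}\psi,\qquad A=HZ'_S\delta .$$
Thus $\delta$ is the Newton step that begins the refit. Let $\Pi$ be the orthogonal projection onto $\psi^\perp$.

**Theorem 1** *Suppose that $(z,X)$ has a density $f$ given $(Z^\circ,y)$. Consider the triples $(z',t,x)$ with $z'$ regular, $t\in\mathbb R$, $x\perp\psi$ and $x^{\rm T}Wx>0$. On this set the map*
$$(z',t,x)\mapsto(z,X)=(z'-tx,\,x)$$
*is one-to-one. On its image, $\breve\eta=\eta^\dagger(z')$ and $\breve\beta=\alpha t$. The law of the triple, restricted to this image, has density*
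$$f(z'-tx,x)\,\frac{|\alpha|\,x^{\rm T}Wx}{\|\psi\|} \tag{3.1}$$
*with respect to $dz'\,dt\,dx$, where $dx$ is Lebesgue measure on $\psi^\perp$.*

In particular, the two uses of $S,\psi,H$ agree. Given $z'$, the selected set is fixed, and (3.1) contains no polyhedral truncation.

### 3.2 Asymptotic distribution

Let $\Lambda_0$ be the cumulative baseline hazard, $\Lambda_i=\Lambda_0(T_i)e^{\eta_0^{\rm T}Z_i}$ and $M_i=\Delta_i-\Lambda_i$. Let $d=P(\Delta_i=1)$ when $\beta_0=0$. We use the following conditions.

(C.1) The subjects are i.i.d. Censoring times are independent of failure times and covariates, and have a fixed law on $(0,\tau]$ with an atom at $\tau$. Neither $\Lambda_0$ nor the law of $\eta_0^{\rm T}Z_i$ depends on $n$, and $0<\Lambda_0(\tau)<\infty$.

(C.2) $X_i$, $z_i$ and $Z_i^\circ$ are independent, $X_i$ and $z_i$ are standard normal, and $a^{\rm T}\eta_0=\alpha_0$ is fixed and nonzero.

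(C.3) When $\beta_0=0$, the point $z'=z$ is regular with probability tending to one, and the reduced lasso there satisfies
$$\|\psi-M\|=o_P(\sqrt n),\quad \alpha=\alpha_0+o_P(1),\quad |S|=o_P(n),\quad a_S^{\rm T}K^{-1}a_S=o_P(1).$$
Moreover, $\|u\|/\sqrt n$, $\|A\|/\sqrt n$ and $a_S^{\rm T}\delta$ are $O_P(1)$.

Condition (C.2) asks for one prognostic Gaussian factor, which need not be observed. The law of $Z_i^\circ$ is arbitrary. If $Z_i\sim N(0,\Sigma)$ and $\eta_0^{\rm T}\Sigma\eta_0=\alpha_0^2$, take $z_i=\eta_0^{\rm T}Z_i/\alpha_0$ and $a=\Sigma\eta_0/\alpha_0$. Condition (C.3) asks for consistency at no particular rate, and allows both missed signals and many false selections.

From the fit in (C.3) define
$$c_n=\frac1{\alpha_0}\Big(a_S^{\rm T}\delta-\frac{z^{\rm T}A}{nd}\Big),\qquad v_n=\frac{\|\Pi A\|^2}{nd}.$$

**Theorem 2** *Assume (C.1)–(C.3), and let $\beta_0=h/\sqrt n$ with $h$ fixed. On a suitable probability space there are a copy of $(c_n,v_n)$ and standard normal variables $\xi_1,\xi_2$, all three independent, such that*
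$$\hat I^{1/2}\breve\beta=\xi_1+h\sqrt d+o_P(1),$$
$$T^w=(1+c_n)(\xi_1+h\sqrt d)+\sqrt{v_n}\,\xi_2+o_P(1).$$

The first limit is that of the oracle test that knows $\eta_0$. Suppose $(c_n,v_n)$ tends to a constant $(c,v)$, and put $V=(1+c)^2+v$. Then the TP test has limiting size $2\Phi(-1.96/\sqrt V)$. After its size is corrected, its Pitman efficiency relative to the oracle is $(1+c)^2/V$.

### 3.3 Unbounded inflation in the Cox model

We next verify (C.3) and compute $(c,v)$ in a design with independent Gaussian covariates. Take $\lambda_0\equiv1$ and $\beta_0=0$. For a function $f$ of one subject's $(z,T,\Delta)$, define
$$\bar f(s)=\frac{E\{fe^{\alpha_0z}I(T\ge s)\}}{E\{e^{\alpha_0z}I(T\ge s)\}},\qquad \mathcal Hf=e^{\alpha_0z}\int_0^T\{f-\bar f(s)\}\,ds .$$
Let $f_*=k_1z+k_2M$ solve $E(z\,\mathcal Hf_*)=0$ and $E(M\,\mathcal Hf_*)=d$.

**Theorem 3** *Assume (C.1) with $\lambda_0\equiv1$. Let $X_i$ and the $q+1$ entries of $Z_i$ be independent standard normal variables, with $z_i=Z_{i1}$ and $\eta_0=(\alpha_0,0,\dots,0)^{\rm T}$, $\alpha_0\neq0$. Take $w=(0,1,\dots,1)$ and*
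$$q=\lceil\exp(n^{0.45})\rceil,\qquad \lambda=(1-n^{-0.4})\sqrt{2d\log q/n}.$$
*Then (C.3) holds. Under $\beta_0=0$ we have $\|\breve\eta-\eta_0\|_1=o_P(1)$ and*
$$T^w\xrightarrow{\mathcal D}N\{0,(1+c)^2+v\},\qquad c=\frac{k_1}{\alpha_0},\quad v=\frac{E(\mathcal Hf_*)^2}{d}-1 .$$
*As $\alpha_0\to0$, we have $c\to1$ and*
$$(1+c)^2+v\ \longrightarrow\ 3+\frac{4\mu_1\mu_3}{3\mu_2^2}, \tag{3.2}$$
*where $\mu_k=E(T^k)$ at $\alpha_0=0$. This limit is at least $13/3$ for every censoring law, and it is unbounded over censoring laws.*

Here $\lambda\asymp\sqrt{\log q/n}$, there is one signal, and $\log q=o(\sqrt n)$. These are the rate conditions of Zhang, Huang and Sun (2022). The lasso gives the noise variables tiny coefficients, but their span nearly contains the residual vector. The refit therefore behaves as though the martingale residual had been entered as a covariate.

### 3.4 A sharp bound for least squares

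Now let $y=\beta_0X+g+\varepsilon$, where $X$ and $\varepsilon$ are independent $N(0,I_n)$ vectors. The mean $g$ and the design $Z$ are nonrandom, and the columns of $Z$ are in general position in the sense of Tibshirani (2013). Apply Section 2.2 with $L(u)=\|y-u\|^2/2$ and $w_j=1$. Then $\hat\beta$ is the least squares coefficient of $X$ in the selected model.

Let $\psi$ and $S$ come from the lasso of $g+\varepsilon$ on $Z$ alone, and let $R$ be the residual after refitting on $Z_S$. Put
$$\nu=n-|S|,\qquad s_1=\|\psi\|^2/\nu,\qquad s_2=\|R\|^2/\nu,\qquad \omega=1-\varepsilon^{\rm T}R/\nu .$$
The mean of $\nu\omega$ is the search degrees of freedom of Tibshirani (2015).

**Theorem 4** *If $E\|\psi\|^2=O(n)$ and $n/\nu=O_P(1)$, then on a suitable probability space*
$$\hat I^{1/2}(\hat\beta-\beta_0)=V_n^{1/2}\xi+o_P(1),\qquad V_n=s_2(1+2\omega)+s_1\omega^2,$$
*where $\xi\sim N(0,1)$ is independent of $V_n$. Furthermore:*

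*(i) If $E\|\psi-\varepsilon\|^2=o(n)$, both assumptions hold and*
$$V_n=1+s_2(1-s_2)+o_P(1)\le 5/4+o_P(1).$$

*(ii) If $g=0$ and $n/\nu=O_P(1)$, then $V_n\le5/4+o_P(1)$ even when the lasso is inconsistent.*

*(iii) Let $g=0$, let $Z$ be an $n\times n^2$ standard Gaussian matrix, and choose $\lambda=\lambda(Z)$ so that $E(|S|\mid Z)=n/(2\log n)$. Then (i) applies given $Z$, and $V_n\to5/4$ in probability.*

No eigenvalue, sparsity or dimension condition is imposed. The bound does use the true error variance, which corresponds to the absence of a dispersion estimate in the Cox statistic.

## 4 Numerical values

Table 1 evaluates the limits above; it is not a simulation. The Cox rows use (3.2).

**Table 1.** Limiting behavior of the nominal 5% test without splitting.

| Setting | Variance | Size | Efficiency after size correction |
|---|---|---|---|
| Least squares, worst case in Theorem 4(i) | 1.250 | 0.080 | 0.80 |
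| Cox, all censoring at $\tau$, $\tau\to0$ | 4.333 | 0.346 | 0.92 |
| Cox, all censoring at $\tau=1$ | 4.454 | 0.353 | 0.90 |
| Cox, all censoring at $\tau$, $\tau\to\infty$ | 5.000 | 0.381 | 0.80 |
| Cox, worst case over censoring laws | $\infty$ | 1 | 0 |

The simulations of Zhang, Huang and Sun (2022) use cross-validated tuning and slightly correlated covariates, so the table does not predict their values. It shows that an excess as mild as theirs is guaranteed for least squares under Theorem 4(i), and is not guaranteed for the Cox model.

## 5 Concluding remarks

Under (C.1)–(C.3), the semi-penalized lasso with the usual standard error already gives a valid test with oracle local power. Projecting on the same data cannot improve it and may invalidate it.

The limit theorems require a Gaussian covariate of interest that is independent of the others, and tuning that does not use the outcomes. Theorem 3 is a worst-case construction, with very many noise variables and $\lambda$ just below the level that excludes them. Theorem 1 allows correlated covariates, but we have not derived their limit law. Binary treatments, cross-validated tuning and fully iterated Cox refits also remain open.

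## 6 Appendix

**Proof of Theorem 1.** If $z=z'-tx$, then
$$\beta x+Z\eta=\beta'x+Z'\eta,\qquad \beta'=\beta-t\,a^{\rm T}\eta. \tag{6.1}$$
The penalty is unchanged because $\beta$ is unpenalized. Since $x^{\rm T}\psi=0$, the point $(\beta',\eta)=(0,\eta^\dagger)$ satisfies the optimality conditions of (2.3). The inactive inequalities are strict. The active Hessian is positive definite because $K\succ0$ and $x^{\rm T}Wx>0$. This point is therefore the unique minimizer, so $\breve\eta=\eta^\dagger$ and $\breve\beta=\alpha t$. The data determine $t=\breve\beta/a^{\rm T}\breve\eta$ and $z'=z+tX$, which proves injectivity.

To find the Jacobian, let $e=\psi/\|\psi\|$. Locally write $x=O(z')r$, where $O$ is a smooth orthonormal frame of $e^\perp$. Then $O^{\rm T}dx$ equals $dr$ plus terms in $dz'$, while
$$dz+t\,dx=dz'-x\,dt,\qquad e^{\rm T}dx=-x^{\rm T}de .$$
Row operations reduce the absolute Jacobian to
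$$\left|\det\begin{pmatrix}I&-x\\-x^{\rm T}\,\partial e/\partial z'&0\end{pmatrix}\right|=\frac{|x^{\rm T}\dot\psi|}{\|\psi\|},$$
where a dot denotes the derivative in $z'$ in the direction $x$. We have $\dot\psi=-H(\alpha x+Z_S'\dot\eta^\dagger_S)$. The vector $Z_S'^{\rm T}\psi$ is locally constant and $x^{\rm T}\psi=0$, so $Z_S'^{\rm T}\dot\psi=0$. Hence $\dot\psi=-\alpha Wx$, and (3.1) follows. $\square$

**Proof of Theorem 2.** There are three steps.

*Step 1: The information.* Consider the fit in (C.3). By (2.2),
$$\|W\|_F\le\|H\|_F\le\|\hat\Lambda\|\le\|\Delta\|+\|\psi\|=O_P(\sqrt n).$$
Every risk set contains the positive fraction of subjects with $T_i=\tau$. Since $\|u\|=O_P(\sqrt n)$, Jensen's inequality gives $p_{ji}\le O_P(n^{-1})e^{u_i}$ uniformly in $i,j$.

The indices with $u_i\le\frac12\log n$ therefore contribute $O_P(\sqrt n)$ to $\sum_{i,j}\Delta_jp_{ji}^2$. There are $O_P(n/\log^2n)$ other indices. They contribute at most the sum of their $\hat\Lambda_i$, which is $o_P(n)$ by the Cauchy–Schwarz inequality. Also $0\le\operatorname{tr}(H-W)\le|S|^{1/2}\|H\|_F$. Thus
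$$\operatorname{tr}H=nd+o_P(n),\qquad \operatorname{tr}W=nd+o_P(n). \tag{6.2}$$

*Step 2: Approximation in total variation.* Define a law $Q$ as follows. The triple $(Z^\circ,y,z')$ has the law of $(Z^\circ,y,z)$ under $\beta_0=0$, and given this triple $X\sim N(0,\Pi)$. From now on $\Lambda_i$, $M$, $c_n$ and $v_n$ are evaluated at $z'$. Put
$$e=\psi/\|\psi\|,\qquad b=\beta_0-\alpha_0t,\qquad m_t=tz'+bM.$$
By Theorem 1 and the likelihood of (2.1), the true law has, with respect to $Q\times dt$, the subprobability density
$$\varphi=\frac{|\alpha|X^{\rm T}WX}{\sqrt{2\pi}\|\psi\|}\exp\Big\{tz'^{\rm T}X-\frac{t^2\|X\|^2}2+b\Delta^{\rm T}X-\sum_i\Lambda_i(e^{bX_i}-1)\Big\}.$$
Compare it with
$$\bar\varphi=\frac{|e^{\rm T}(z'-\alpha_0M)|}{\sqrt{2\pi}}\exp\{m_t^{\rm T}X-\|m_t\|^2/2\}.$$

Under $Q$ we have $\|z'\|^2/n\to1$, $\|M\|^2/n\to d$ and $z'^{\rm T}M/n\to0$ in probability. By (C.3),
$$e^{\rm T}M=\sqrt{nd}+o_P(\sqrt n),\qquad |e^{\rm T}z'|+\|\Pi M\|=o_P(\sqrt n). \tag{6.3}$$
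Apart from an event of vanishing probability, $\bar\varphi$ describes the following experiment. Draw $(Z^\circ,y,z')$ from $Q$, and independently draw $\xi_1\sim N(0,1)$ and $G\sim N(0,I_n)$. Solve $e^{\rm T}m_t=-\xi_1$ for $t$, and set $X=\Pi(G+m_t)$. In this experiment (6.3) gives
$$\sqrt{nd}\,\alpha t=\xi_1+h\sqrt d+o_P(1). \tag{6.4}$$

It follows that $t$ and $b$ are $O_P(n^{-1/2})$ and that $\|X-G\|=O_P(1)$. Consequently $X^{\rm T}BX=\operatorname{tr}B+o_P(n)$ for $B=I,W,H,\operatorname{diag}(\Lambda_i)$, since each is independent of $G$ and has Frobenius norm $O_P(\sqrt n)$. Because $|b|\|X\|_\infty=o_P(1)$, both exponents equal
$$m_t^{\rm T}X-n(t^2+db^2)/2+o_P(1).$$
By (6.2) and (6.3), both prefactors equal $|\alpha_0|\{nd/(2\pi)\}^{1/2}\{1+o_P(1)\}$.

Hence $\varphi/\bar\varphi\to1$ in probability under $\bar\varphi$, and $\int\min(\varphi,\bar\varphi)\to1$. The true data and this experiment can therefore be coupled to agree with probability tending to one.

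*Step 3: The projection step.* Let $\tilde h=K^{-1}Z_S'^{\rm T}HX$. In the coordinates $(\beta',\eta_S)$ of (6.1), the Newton step for $L$ from the lasso fit is
$$(\delta_0,\ \delta-\delta_0\tilde h),\qquad \delta_0=-X^{\rm T}A/X^{\rm T}WX .$$
Newton steps commute with linear changes of coordinates. Thus
$$-U(\breve\beta)/\hat I=\delta_0(1-ta_S^{\rm T}\tilde h)+ta_S^{\rm T}\delta,\qquad
\hat I^{-1}=\frac{(1-ta_S^{\rm T}\tilde h)^2}{X^{\rm T}WX}+t^2a_S^{\rm T}K^{-1}a_S .$$
Since $(ta_S^{\rm T}\tilde h)^2\le t^2(a_S^{\rm T}K^{-1}a_S)X^{\rm T}HX=o_P(1)$, we get $\hat I=nd+o_P(n)$. With (6.4), this proves the first assertion.

Define $\xi_2$ by $G^{\rm T}\Pi A=-\|\Pi A\|\xi_2$, using an extra normal variable if $\Pi A=0$. By (6.3),
$$X^{\rm T}A=tz'^{\rm T}A-\|\Pi A\|\xi_2+o_P(\sqrt n).$$
Therefore
$$\sqrt{nd}\,\{\breve\beta-U(\breve\beta)/\hat I\}=(1+c_n)\sqrt{nd}\,\breve\beta+\sqrt{v_n}\,\xi_2+o_P(1).$$
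Finally, (2.2) gives $|U'(\beta)-\hat I|\le o_P(1)\|\tilde X\|_H\|X\|_H=o_P(n)$ uniformly on $|\beta-\breve\beta|\le n^{-1/4}$. With probability tending to one, $U$ has a unique root in this interval. That root differs from $\breve\beta-U(\breve\beta)/\hat I$ by $o_P(n^{-1/2})$. $\square$

**Proof of Theorem 3.** We analyze the reduced lasso at $z'=z$ under $\beta_0=0$, and then apply Theorem 2. Write $Z=(z,N)$ and $\eta=(\alpha,\theta)$, and let $N_j$ be the $j$th column of $N$. Implied constants depend only on $\alpha_0$ and the censoring law.

*Step 1: A reference fit.* Let $\alpha_*,\psi_*,H_*$ come from the Cox fit on $z$ alone, so that $z^{\rm T}\psi_*=0$. The coefficient and the Breslow estimator are root-$n$ consistent, the latter uniformly on $[0,\tau]$ (Andersen and Gill, 1982). Hence $\|\psi_*-M\|=O_P(1)$. Each $\Lambda_i$ is bounded by a unit exponential variable, so $\|H_*\|\le2\log n$ with probability tending to one.

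The vector $H_*f$ is given by the formula for $\mathcal Hf$, with $\alpha_*$, empirical risk-set means and the Breslow measure in place of their limits. The uniform law of large numbers gives
$$\|H_*z-\mathcal Hz\|+\|H_*\psi_*-\mathcal HM\|=o_P(\sqrt n). \tag{6.5}$$
Moreover,
$$E(f\,\mathcal Hf)=\int_0^\tau E\big[e^{\alpha_0z}I(T\ge s)\{f-\bar f(s)\}^2\big]ds$$
vanishes only for constant $f$. The matrix $\Gamma$ of this form on $(z,M/\sqrt d)$ is therefore positive definite, and $f_*$ is well defined.

We condition on $(z,y)$ in an event of probability tending to one on which the following also hold. First, $|\|\psi_*\|^2-nd|\le n^{0.55}$. Second, $\operatorname{tr}H_*\sim nd$ and $\operatorname{tr}H_*^2\lesssim n$, by the argument for (6.2). Third, every $x$ in $F=\operatorname{span}(z,\psi_*)$ satisfies
$$\|x\|_{H_*}\gtrsim\|x\|,\qquad\|H_*x\|\lesssim\|x\|,\qquad\|x\|_\infty\lesssim n^{-1/2}\log n\,\|x\| .$$

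Put $e=\psi_*/\|\psi_*\|$, $\zeta=N^{\rm T}e$, $N^\perp=N-e\zeta^{\rm T}$, $\epsilon=n^{-0.4}$ and $\gamma=\sqrt{2\log q}$. Since $\log n/\gamma^2=o(\epsilon)$,
$$\gamma_+:=\sqrt{\gamma^2+8\log n}=\gamma\{1+o(\epsilon)\},\qquad \gamma_-:=n\lambda/\|\psi_*\|=\gamma\{1-\epsilon+o(\epsilon)\}.$$
Let $\mathcal F$ consist of the normalized nonzero projections onto $e^\perp$ of $H_*z$, $H_*e$ and the coordinate vectors. Let $\mathcal E$ be the event that
$$\|N_j\|\le2\sqrt n,\qquad \zeta_j^2+(f^{\rm T}N_j)^2\le\gamma_+^2\qquad\text{for all }j\text{ and all }f\in\mathcal F .$$
Chi-squared tail bounds give $P(\mathcal E^c)\le n^{-2}$ for large $n$.

*Step 2: Consistency.* On $\mathcal E$, take any $(\alpha,\theta)$ whose objective value is at most that of $(\alpha_*,0)$. Put
$$\rho=\zeta^{\rm T}\theta,\qquad D_0=(\alpha-\alpha_*)z+\rho e,\qquad D=D_0+N^\perp\theta.$$
Then $D$ is the change in the linear predictor. Suppose that $\|D\|_\infty\le1$. By (2.2),
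$$\|D\|_{H_*}^2\lesssim L(\alpha_*z+D)-L(\alpha_*z)+\psi_*^{\rm T}D\le\|\psi_*\|(\rho-\gamma_-\|\theta\|_1).$$
Hence $\gamma_-\|\theta\|_1\le\rho\le\gamma_+\|\theta\|_1$ and
$$\|D\|_{H_*}^2\lesssim\epsilon\sqrt n\,\rho. \tag{6.6}$$
The triangle inequality in $\mathbb R^2$ gives $\rho^2+(f^{\rm T}N\theta)^2\le\gamma_+^2\|\theta\|_1^2$ for $f\in\mathcal F$. Thus $|f^{\rm T}N\theta|\lesssim\sqrt\epsilon\rho$, and
$$\|N^\perp\theta\|_\infty\lesssim\sqrt\epsilon\rho,\qquad|D_0^{\rm T}H_*N^\perp\theta|\lesssim\sqrt\epsilon\rho\|D_0\|. \tag{6.7}$$
As $\rho\le\|D_0\|$, it follows that $\|D\|_{H_*}\gtrsim\|D_0\|$. With (6.6), this yields
$$\|D_0\|+\|D\|_{H_*}+\gamma\|\theta\|_1\lesssim\epsilon\sqrt n,\qquad\|D\|_\infty\lesssim n^{-0.1}. \tag{6.8}$$

The sublevel set is convex and contains the reference fit. By (6.8) it has no point with $\|D\|_\infty=1$. Hence (6.8) holds at every minimizer, and also when columns of $N$ are deleted. In particular, $\|\theta\|_1\lesssim n^{-1/8}$.

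At a minimizer, $\psi_*-\psi=\bar HD$, where $\bar H$ is the average Hessian along the segment. By (2.2), both $\bar H$ and $H$ are within a factor $1+O(n^{-0.1})$ of $H_*$. Therefore
$$\|\psi-\psi_*\|\lesssim\epsilon\sqrt{n\log n},\qquad \|H-H_*\|=o(1). \tag{6.9}$$

*Step 3: The size of the selected set.* All minimizers have the same residual, because $L$ is affine between their linear predictors. Let $u^{(j)},\psi^{(j)}$ come from the fit without $N_j$; they are independent of $N_j$. Almost surely one of two cases occurs. If $|N_j^{\rm T}\psi^{(j)}|<n\lambda$, then $\psi=\psi^{(j)}$ and $\theta_j=0$ at every minimizer. If $|N_j^{\rm T}\psi^{(j)}|>n\lambda$, then $\theta_j\ne0$ at every minimizer.

So the support $J$ of $\theta$ is well defined, and the inactive inequalities are strict. Some minimizer has linearly independent active columns of $N$, so $|J|\le n$. Also,
$$P(j\in J\mid N_{-j})=2\Phi(-n\lambda/\|\psi^{(j)}\|).$$
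Apply this identity to a design with $q+1$ noise columns. It gives $(q+1)E\{2\Phi(-n\lambda/\|\psi\|)\}\le n$. By Markov's inequality, $\Phi(-n\lambda/\|\psi\|)\le n^2/q$ with probability tending to one, and then
$$\gamma_+\|\psi\|\le n\lambda\{1+O(\log n/\gamma^2)\}=n\lambda\{1+o(\epsilon)\}. \tag{6.10}$$

Let $J'=\{j:|N_j^{\rm T}\psi^{(j)}|>n\lambda+\sqrt n/\gamma\}\subset J$. When the columns other than $j$ satisfy the inequalities defining $\mathcal E$, we have $\|\psi^{(j)}\|\sim\sqrt{nd}$. The normal tail estimate then gives $P(j\in J\mid N_{-j})\lesssim P(j\in J'\mid N_{-j})$. Hence $E(|J|I_{\mathcal E})\lesssim E|J'|$.

Write $x=u-u^{(j)}$ and $\psi^{(j)}-\psi=H_jx$, with $H_j$ the average Hessian. Monotonicity of the penalty subgradient in the coordinates other than $j$ gives $(x-\theta_jN_j)^{\rm T}H_jx\le0$. Thus $\|x\|_{H_j}\le|\theta_j|\|N_j\|_{H_j}$. On $\mathcal E$, every $j\in J'$ therefore satisfies
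$$\sqrt n/\gamma\le|N_j^{\rm T}H_jx|\lesssim|\theta_j|\,n\log n .$$
By (6.8), $|J'|\lesssim\epsilon n\log n$ on $\mathcal E$. Since $|J'|\le n$ and $P(\mathcal E^c)\le n^{-2}$, we conclude that $|J|\le n^{0.61}$ with probability tending to one.

*Step 4: The selected columns away from $e$.* By (6.9), each $j\in J$ satisfies $|\zeta_j|\ge\gamma-n^{0.11}$. The expected number of such indices is at most $\exp(\gamma n^{0.11})$. With probability tending to one there are at most $\exp(n^{0.34})$ of them. Then $J$ belongs to a family of at most $\exp(2n^{0.95})$ sets determined by $\zeta$.

Given $\zeta$, we have $N^\perp r\sim N(0,I-ee^{\rm T})$ for every fixed unit vector $r$. For $B\in\{I,H_*,H_*^2\}$ and $f\in\mathcal F$, the Bernstein and Gaussian tail bounds give
$$\big|\|N^\perp r\|_B^2-\operatorname{tr}B\big|\le n^{0.98},\qquad|f^{\rm T}N^\perp r|\le n^{0.48},$$
outside an event of probability at most $\exp(-n^{0.955})$ for large $n$. Take a union bound over the family and over a $1/4$-net of each unit sphere. With probability tending to one, in operator norm,
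$$\begin{gathered}N_J^{\perp\rm T}H_*N_J^\perp=nd\{I+o(1)\},\qquad\|N_J^\perp\|+\|H_*N_J^\perp\|\lesssim\sqrt n,\\ \|N_J^{\perp\rm T}H_*x\|\le o(\sqrt n)\|x\|\quad(x\in F).\end{gathered} \tag{6.11}$$

*Step 5: The selected span nearly contains $e$.* The optimality conditions give
$$n\lambda\|\theta\|_1=\psi^{\rm T}N\theta\le\gamma_+\|\psi\|\|\theta\|_1+\psi^{\rm T}N^\perp\theta .$$
Since $n\lambda\|\theta\|_1\lesssim\epsilon n$, (6.10) implies
$$D^{\rm T}\bar HN^\perp\theta=-\psi^{\rm T}N^\perp\theta\le o(\epsilon^2n).$$
By (2.2), (6.7) and (6.8), $D_0^{\rm T}\bar HN^\perp\theta=o(\epsilon^2n)$. Thus $\|N^\perp\theta\|_{H_*}^2=o(\epsilon^2n)$, and (6.11) gives $\|\theta\|=o(\epsilon)$.

In the other direction, (6.10) and (6.6) give
$$\epsilon\sqrt n\lesssim\|\psi_*\|-\|\psi\|\le e^{\rm T}\bar HD\lesssim(\epsilon\sqrt n\,\rho)^{1/2}.$$
Hence $\rho\gtrsim\epsilon\sqrt n$. As $\rho\le\|\zeta_J\|\|\theta\|$, we obtain $\|\zeta_J\|/\sqrt n\to\infty$ in probability.

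*Step 6: The Newton step.* Let $O$ be an orthonormal basis of $\zeta_J^\perp$. The columns of
$$B=\Big(\frac z{\sqrt n},\ \ e+\frac{N_J^\perp\zeta_J}{\|\zeta_J\|^2},\ \ \frac{N_J^\perp O}{\sqrt n}\Big)$$
are an invertible linear transform of those of $Z_S=(z,N_J)$. By (6.5), (6.9), (6.11) and Step 5, $\|B\|$ and $\|HB\|$ are $O_P(1)$, and
$$B^{\rm T}HB=\operatorname{diag}(\Gamma,dI)+o_P(1),\qquad B^{\rm T}\psi/\sqrt n=(0,\sqrt d,0,\dots,0)^{\rm T}+o_P(1).$$
Thus $K\succ0$ with probability tending to one, and $a_S^{\rm T}K^{-1}a_S=O_P(1/n)$. The coordinates of $Z_S\delta/\sqrt n$ in this basis are $(k_1,k_2\sqrt d,0,\dots,0)+o_P(1)$. Consequently
$$a_S^{\rm T}\delta=k_1+o_P(1),\qquad\|A-\mathcal Hf_*\|=o_P(\sqrt n),\qquad z^{\rm T}A=z^{\rm T}\psi=0 .$$
Together with Steps 1–3, this proves (C.3) and $c_n\to c$. Since $E(M\,\mathcal Hf_*)=E(M^2)=d$, it also gives $v_n\to v$. Theorem 2 yields the normal limit, and its coupling transfers the $\ell_1$-consistency to $\breve\eta$.

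*Step 7: The weak-signal limit.* The martingale property gives $E(M\mid z,T\ge s)=-se^{\alpha_0z}$. At $\alpha_0=0$, therefore, $\mathcal HM=T\Delta-T^2/2$. Using $E(T^k\Delta)=\mu_{k+1}/(k+1)$, we find
$$d=E(z\,\mathcal Hz)=\mu_1,\qquad E(M\,\mathcal HM)=\mu_2/2,\qquad E(\mathcal HM)^2=\mu_3/3 .$$
These expectations are continuous in $\alpha_0$. By dominated convergence,
$$E(z\,\mathcal HM)=-\int_0^\tau sE\big[e^{\alpha_0z}I(T\ge s)\{z-\bar z(s)\}(e^{\alpha_0z}-1)\big]ds=-\alpha_0\mu_2/2+o(\alpha_0).$$
Hence $k_2\to2\mu_1/\mu_2$, $k_1/\alpha_0\to1$ and $1+v\to4\mu_1\mu_3/(3\mu_2^2)$, which proves (3.2).

The lower bound follows from $\mu_2^2\le\mu_1\mu_3$. For unboundedness, censor at time $1$ with probability $b^2$ and at time $b$ otherwise. As $b\to0$, we have $\mu_1\asymp b$ and $\mu_2\asymp\mu_3\asymp b^2$, so (3.2) is of order $1/b$. $\square$

**Proof of Theorem 4.** We use two results of Bellec and Zhang (2021, Theorems 2.1 and 2.2). For Lipschitz $f:\mathbb R^n\to\mathbb R^n$ evaluated at $\varepsilon\sim N(0,I_n)$,
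$$\begin{aligned}E(\varepsilon^{\rm T}f-\operatorname{div}f)^2&=E\|f\|^2+E\operatorname{tr}\{(\nabla f)^2\},\\ \operatorname{Var}(\operatorname{div}f)&\le E\operatorname{tr}\{(\nabla f)^2\}+E\|(\nabla f)\varepsilon\|^2 .\end{aligned} \tag{6.12}$$

*Step 1: The limit law.* By equivariance we may take $\beta_0=0$. Under general position, the columns that attain equality in the optimality conditions are linearly independent (Tibshirani, 2013). Their coefficients can vanish only on finitely many hyperplanes of responses. So the inactive inequalities are strict almost everywhere.

The residual $\psi$ is 1-Lipschitz in $\varepsilon$. Its derivative is $W$, the projection onto the orthogonal complement of $\operatorname{span}(Z_S)$, and $R=W\psi$. By (6.12),
$$\varepsilon^{\rm T}\psi=\nu+O_P(\sqrt n). \tag{6.13}$$

Repeat the proof of Theorem 1 with $(\varepsilon,X)=(\varepsilon'-tx,x)$. Now $\breve\beta=-t$ and $\dot\psi=Wx$. Let $Q$ draw $\varepsilon'\sim N(0,I_n)$ and then $X\sim N(0,\Pi)$. With all quantities evaluated at $\varepsilon'$, the two densities in the proof of Theorem 2 become
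$$\varphi=\frac{X^{\rm T}WX}{\sqrt{2\pi}\|\psi\|}e^{t\varepsilon'^{\rm T}X-t^2\|X\|^2/2},\qquad\bar\varphi=\frac{|\varepsilon'^{\rm T}\psi|}{\sqrt{2\pi}\|\psi\|}e^{t\varepsilon'^{\rm T}X-t^2\|\varepsilon'\|^2/2}.$$
Under $\bar\varphi$ we have $\breve\beta=\xi_1\|\psi\|/\varepsilon'^{\rm T}\psi=O_P(n^{-1/2})$ and $X=\Pi(G-\breve\beta\varepsilon')$. Thus $X^{\rm T}WX=\nu+o_P(n)$ and $\|X\|^2=n+o_P(n)$. By (6.13), $\varphi/\bar\varphi\to1$, and the two laws can again be coupled.

Put $\kappa=s_2/s_1$. Then $\Pi R=R-\kappa\psi$ and $\|\Pi R\|^2=\kappa(1-\kappa)\|\psi\|^2$. Since $\hat I=X^{\rm T}WX$ and $\hat\beta=\breve\beta+X^{\rm T}R/\hat I$, (6.13) gives
$$\hat I^{1/2}\hat\beta=\sqrt{s_1}\,\big\{(\kappa+\omega)\xi_1+\sqrt{\kappa(1-\kappa)}\,\xi_2\big\}+o_P(1).$$
Given $\varepsilon'$, the leading term is centered normal with variance $V_n$.

*Step 2: The bounds.* In case (i), (6.13) gives $\nu=n+o_P(n)$, so $s_1\to1$. Also $\varepsilon^{\rm T}R=\psi^{\rm T}R+o_P(n)=\|R\|^2+o_P(n)$, so $\omega=1-s_2+o_P(1)$. In case (ii), $\omega=1-s_2$ exactly. The optimality conditions give $\|\psi\|^2\le\varepsilon^{\rm T}\psi$, so $E\|\psi\|^2\le n$ and $s_1\le1+o_P(1)$. In both cases the claim follows from
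$$V_n=1+s_2(1-s_2)+(s_1-1)(1-s_2)^2+o_P(1).$$

*Step 3: Sharpness.* Put $\gamma=\sqrt{2\log n}$ and $m=n/\gamma^2$. Given $Z$, Stein's identity yields
$$E\|\varepsilon-\psi\|^2\le E\{\varepsilon^{\rm T}(\varepsilon-\psi)\}=E|S|.$$
The middle expression is continuous in $\lambda$, with limits $n$ and $0$. So the required $\lambda$ exists, and (i) applies. By (6.12), $\operatorname{Var}(|S|\mid Z)\le2n$, and hence $|S|/m\to1$ in probability.

Let $e=\varepsilon/\|\varepsilon\|$, $\zeta=Z^{\rm T}e$ and $Z^\perp=Z-e\zeta^{\rm T}$. Take the $n$ columns with the largest $|\zeta_j|$, multiply each by $\operatorname{sgn}(\zeta_j)$, and average them. The result is $\gamma\{1+o_P(1)\}e$ plus a vector of norm $O_P(1)$. Its inner product with $\psi$ is at most $n\lambda$, so
$$\gamma':=n\lambda/\|\varepsilon\|\ge\gamma\{1-o_P(1)\}.$$
A union bound over sets of size at most $2m$ gives $\|Z_S\|=O_P(\sqrt n)$. The optimality conditions then imply
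$$\|\zeta_S-\gamma'\operatorname{sgn}(\eta^\dagger_S)\|=\|Z_S^{\rm T}(\varepsilon-\psi)\|/\|\varepsilon\|=o_P(\gamma\sqrt m).$$

Fix $b\in(0,1)$. All but $o_P(m)$ members of $S$ lie in $\{j:|\zeta_j|\ge(1-b)\gamma\}$, a set with at most $n^{1+2b}$ elements with probability tending to one. Also $\sum_j\zeta_j^2I\{|\zeta_j|>(1+b)\gamma\}=o_P(n)$. Since $b$ is arbitrary, $\|\zeta_S\|^2/n\to1$.

The same facts place $S$ in a family of $\exp\{O(bn)\}$ sets determined by $\zeta$. The matrix $Z^\perp$ is independent of $\zeta$. Gaussian concentration of singular values and a union bound show that all singular values of $Z_S^\perp$ are $\sqrt n\{1+O(\sqrt b)\}$ with probability tending to one. Letting $b\to0$ and using the Sherman–Morrison formula,
$$s_2=\frac{\|\varepsilon\|^2/\nu}{1+\zeta_S^{\rm T}(Z_S^{\perp\rm T}Z_S^\perp)^{-1}\zeta_S}\longrightarrow\frac12$$
in probability. Hence $V_n\to5/4$. $\square$
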